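\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Scaling Laws in Multiclass Logistic Regression:\\ A Short Proof by Convex Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsiolis, Wu, Thrampoulidis and Erdogdu proved a three-phase scaling law for the cross-entropy risk of logistic regression on a noisy $K$-class mixture with power-law priors. We give a short, self-contained proof of their theorem, for every exponent and all three phases. We never estimate the noisy dynamics of an individual class. Convexity alone places the noisy risk at time $t$ between the noiseless risks at times $2t$ and $t/2$, up to an error $\sigma^2t\log K$, and the noiseless flow is explicit. Only the mean and covariance of the noise enter the argument.

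We also give short proofs of the companion theorems for PCA-sketched inputs and for online SGD, with slightly weaker conditions on the sample size and the learning rate.
\end{abstract}

\section{Introduction}

The loss of a large neural network tends to fall as a power of its size and training time \cite{kaplan,hoffmann}. Much of the theory behind this observation concerns least squares, where the dynamics are linear \cite{bordelon,lin,paquette}. Tsiolis, Wu, Thrampoulidis and Erdogdu \cite{twte} obtained a counterpart for classification with many classes. Their main result, the \emph{Mixture Model Scaling Law}, determines the risk of gradient flow up to constants through a plateau, an intermediate decay and a final $K/t$ phase. It holds under $\sigma$-sub-Gaussian noise until a time of order $1/\sigma$.

The difficulty is the noise, which couples classes that would otherwise evolve independently. The proof in \cite{twte} follows each class through the coupled system in a chain of seven lemmas. These bound the weights, the cross-class terms and a Taylor remainder of the softmax, derive two-sided differential inequalities, locate the time at which each class is learned, and integrate the dynamics beyond that time. Yet the theorem concerns only the value of a convex function along its own gradient flow. This suggests a question:

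\begin{center}
\emph{Can the noisy scaling law be deduced from the noiseless one\\ by comparing only the values of the two risk functions?}
\end{center}

\subsection{Our Contributions}

We show that it can. Write $R(t)$ and $R_0(t)$ for the risk of gradient flow with and without noise.
\begin{enumerate}
\item \textbf{The three-phase law.} In Section~\ref{sec:gf}, we show that at all times
\[
R_0(2t)-\sigma^2t\log K\;\le\;R(t)\;\le\;R_0(t/2)+\sigma^2t\log K .
\]
This inequality takes a paragraph to prove and replaces the whole perturbative analysis. Combined with the explicit noiseless flow, it gives the main theorem of \cite{twte} (Theorem~\ref{thm:main} below), with a covariance bound in place of sub-Gaussianity. The complete proof is Appendix~\ref{app:gf}.

\item \textbf{Sketched inputs.} In Section~\ref{sec:sketch}, we recover the scaling law under empirical PCA. One test matrix gives the upper bound, and a bound on the speed of the logits gives the lower bound.

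\item \textbf{Online SGD.} In Section~\ref{sec:sgd}, we recover both SGD theorems of \cite{twte} from one recursion, using only one of their three constraints on the learning rate.
\end{enumerate}

\subsection{Related Work}

\paragraph{Scaling laws for classification.}
The model and all the rates below are due to \cite{twte}, whose proofs are the only earlier ones we know. We use none of their results. The reduction of the noiseless flow with orthogonal inputs to a solvable scalar equation is known \cite{cabannes,kunstner,twte}, and we rederive it. The split of the risk into frequent and rare classes also follows \cite{twte}. More recent work studies sketched softmax regression with a fixed number of classes \cite{chen}, and compares the cross-entropy scaling of sign descent and gradient descent \cite{benhaim}.

\paragraph{Convex gradient flows.}
Our main tool, \eqref{eq:evi} below, is the integrated form of the classical evolution variational inequality \cite{brezis,ags}. Testing it on a scaled separator is standard for logistic regression \cite{ji}; see \cite{paik} for its wider statistical use. It is also well known that feature noise acts as a nonnegative, roughly quadratic penalty \cite{bishop,wager}. Closest to our comparison is the work of Duits et al.\ \cite{duits}, who bound the distance between the gradient flows of two uniformly close convex functionals. We pass from such a distance bound to a comparison of risks by letting one flow run twice as long as the other. A scaling law is insensitive to this factor of two.

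\subsection{Preliminaries}\label{sec:setup}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The standard basis of $\R^K$ is $e_1,\dots,e_K$, and $\one$ is the all-ones vector. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and on the constant $A$ in Theorem~\ref{thm:main}. Throughout, $d\ge K\ge2$ and $L:=\log K$, so $L>2/3$.

\paragraph{Problem setup.}
Fix $\alpha\ge0$ and orthonormal vectors $\mu_1,\dots,\mu_K\in\R^d$. The label $y$ equals $i$ with probability $\pi_i=i^{-\alpha}/Z$, where $Z=\sum_{i\le K}i^{-\alpha}$. The input is
\begin{equation}\label{eq:model}
x=\mu_y+\xi,\qquad \E[\xi\mid y]=0,\qquad \E[\xi\xi^\top\mid y]\preceq\sigma^2I_d .
\end{equation}
The covariance bound follows from the assumption made in \cite{twte},
\begin{equation}\label{eq:subg}
\E[e^{\ip{v,\xi}}\mid y]\le e^{\sigma^2\|v\|^2/2}\qquad(v\in\R^d),
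\end{equation}
by expanding at $v=0$. For logits $z\in\R^K$, let $p(z)$ be their softmax and let $\ell(z,y)=-\log p_y(z)$. Then $\ell\ge0$, $\ell(0,y)=L$, and
\begin{equation}\label{eq:loss}
\nabla_z\ell=p-e_y,\qquad 0\preceq\nabla_z^2\ell=\operatorname{diag}(p)-pp^\top\preceq I_K .
\end{equation}
In particular, $\ell$ is $\sqrt2$-Lipschitz in $z$ for the Euclidean norm and $2$-Lipschitz for the sup norm. The noisy and noiseless risks of $W\in\R^{d\times K}$ are
\[
\Rc(W)=\E\,\ell(W^\top x,y),\qquad \Rc_0(W)=\E\,\ell(W^\top\mu_y,y).
\]
Both are convex with Lipschitz gradient, so their gradient flows exist for all time and are unique.

\section{Population Gradient Flow}\label{sec:gf}

Consider the two flows
\[
\dot W=-\nabla\Rc(W),\qquad \dot V=-\nabla\Rc_0(V),\qquad W(0)=V(0)=0 .
\]
Their risk curves $R(t):=\Rc(W(t))$ and $R_0(t):=\Rc_0(V(t))$ start at $L$ and are nonincreasing. Put
\[
t_i:=L/\pi_i=Z\,i^\alpha\log K .
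\]

\subsection{The Noiseless Case}

Without noise, all classes follow the same loss curve, each at a speed equal to its prior. Class $i$ is learned at a time of order $t_i$.

\begin{lemma}[Class-wise Loss]\label{lem:phi}
We have $R_0(t)=\sum_i\pi_i\,\phi(\pi_it)$ for a function $\phi$ that satisfies
\[
\max\Big\{L-s,\ \frac1{2(1+s)}\Big\}\le\phi(s)\le L\quad(s\ge0),\qquad\quad \phi(s)\le\frac2s\quad(s\ge4L).
\]
\end{lemma}

Summing over classes gives one formula for the first two phases and for all exponents.

\begin{proposition}[Noiseless Scaling Law]\label{prop:clean}
Let $\Phi(t):=L\sum_{i}\min\{\pi_i,L/t\}$, with $\Phi(0)=L$. Then
\[
R_0(t)\asymp\Phi(t)\quad\text{for }t\le2^{-\alpha-1}t_K,\qquad\quad R_0(t)\asymp K/t\quad\text{for }t\ge4t_K .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:clean}.

\subsection{The Noisy Case}

Everything we need to know about the noise is contained in the next statement.

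\begin{proposition}[Comparison of Risk Curves]\label{prop:compare}
Under \eqref{eq:model}, for all $t\ge0$,
\[
R_0(2t)-\sigma^2tL\;\le\;R(t)\;\le\;R_0(t/2)+\sigma^2tL .
\]
\end{proposition}

The idea, carried out in Appendix~\ref{app:noisy}, is as follows. We have $\Rc\ge\Rc_0$ everywhere, with near equality along the noiseless flow. By convexity, the two flows then stay close. A convex gradient flow soon does almost as well as any nearby point, so each flow catches up with the other when given twice the time. The argument uses neither the orthogonality of the means nor the form of the prior.

For $t\ll1/\sigma$, the error $\sigma^2tL$ is small compared with both $\Phi(t)$ and $K/t$. This gives the main theorem of \cite{twte}.

\begin{theorem}[Mixture Model Scaling Law]\label{thm:main}
Assume \eqref{eq:model} with $0<\sigma\le1$. Fix any $A\ge1$, and set $c_1=2^{-\alpha-2}$ and $c_2=8$. There is $c_*=c_*(\alpha,A)>0$ such that the following holds for $t\le c_*/\sigma$. If $\alpha>0$, then
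\[
R(t)\asymp
\begin{cases}
\log K, & 0\le t\le AZ\log K,\\
f_{K,\alpha}(t), & A^{-1}Z\log K\le t\le c_1ZK^\alpha\log K,\\
K/t, & c_2ZK^\alpha\log K\le t,
\end{cases}
\]
where
\[
f_{K,\alpha}(t)=
\begin{cases}
(\log K)\big(1-(t/t_K)^{1/\alpha-1}\big), & 0<\alpha<1,\\
\log\big(K(\log K)^2/t\big), & \alpha=1,\\
(\log K)^{2-1/\alpha}\,t^{-(1-1/\alpha)}, & \alpha>1.
\end{cases}
\]
For $\alpha=0$, the risk is $\asymp\log K$ when $t\le c_1K\log K$, and $\asymp K/t$ when $t\ge c_2K\log K$.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:compare} has no time horizon. Each rate therefore persists within its phase for as long as $\sigma^2tL$ is a small multiple of that rate. For example, when $\alpha>1$ the intermediate rate holds for $t\le c\,\sigma^{-2\alpha/(2\alpha-1)}$ with $c>0$ small, which goes beyond $1/\sigma$ as $\sigma\to0$.
\end{remark}

\section{Compute-Optimal Scaling Laws}\label{sec:sketch}

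For a matrix $S$ with orthonormal rows, let $\Rc_S(W):=\E\,\ell(W^\top Sx,y)=\Rc(S^\top W)$ be the risk on sketched inputs. Let $R_S(t)$ be its value along its own gradient flow from zero. Following \cite{twte}, we assume in this section that $\E[\xi\xi^\top]=\tau^2I_d$ for some $\tau\le\sigma$. The rows of $S\in\R^{m\times d}$ are the top $m$ eigenvectors of $\widehat G=\frac1N\sum_{n\le N}x_nx_n^\top$, formed from $N$ independent inputs.

\begin{theorem}[Scaling Law with Sketching]\label{thm:sketch}
Assume \eqref{eq:model} and \eqref{eq:subg} with $\sigma>0$. Let $\alpha>1$, $1\le m\le K/2$ and $\delta\in(0,1)$. Suppose that, for a large enough constant $C_\alpha$,
\begin{equation}\label{eq:N}
N\ge C_\alpha(1+\sigma^2)^2\big(d+\log(2/\delta)\big)\,m^{2\alpha+2}\max\big\{m^{2\alpha-2},(\sigma L)^{-2}\big\}.
\end{equation}
Then, with probability at least $1-\delta$, for all $t\le1/(20\sigma)$,
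\begin{equation}\label{eq:sketch}
R_S(t)\asymp L\,m^{1-\alpha}+L\min\{1,L/t\}^{1-1/\alpha}.
\end{equation}
\end{theorem}

The right side is of order $\log K$ for $t\lesssim\log K$, and of order $m^{1-\alpha}\log K+f_{K,\alpha}(t)$ for $t\gtrsim\log K$. These are the two phases found in \cite{twte}, where the sample size has $m^{2\alpha}$ inside the maximum. Replacing $L$ by $\log2$ in \eqref{eq:N} gives a threshold independent of $K$. The proof, in Appendix~\ref{app:sketch}, does not need the noiseless flow.

\paragraph{Compute-optimal scaling.}
The two terms in \eqref{eq:sketch} balance at $t\asymp Lm^\alpha$. For a budget $C\asymp mKt$, this gives $m\asymp(C/(KL))^{1/(\alpha+1)}$ and the rate $L^{2\alpha/(\alpha+1)}(K/C)^{(\alpha-1)/(\alpha+1)}$ of \cite{twte}, whenever this pair $(m,t)$ lies in the range of the theorem.

\section{Online Stochastic Gradient Descent}\label{sec:sgd}

Fix $S\in\R^{r\times d}$ with orthonormal rows; the unsketched model is $S=I_d$. Online SGD starts from $W^{(0)}=0$ and uses a fresh sample $(x^{(n)},y^{(n)})$ at each step:
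\[
W^{(n+1)}=W^{(n)}-\eta g_n,\qquad g_n=\nabla_W\,\ell(W^\top Sx^{(n)},y^{(n)})\big|_{W=W^{(n)}}.
\]

\begin{theorem}[Scaling Laws for SGD]\label{thm:sgd}
Assume \eqref{eq:model}, let $T>0$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:eta}
0<\eta\le\frac{\delta\,R_S(T)^2}{96(1+\sigma^2)(1+\sigma^2r)\,T}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
\tfrac12R_S(\eta n)\le\Rc_S(W^{(n)})\le\tfrac32R_S(\eta n)\qquad\text{for all }n\le T/\eta .
\]
\end{theorem}

Thus SGD obeys Theorems~\ref{thm:main} and~\ref{thm:sketch} at time $t=\eta n$, with $r=d$ and $r=m$ respectively. In the sketched case, we condition on the independent PCA sample and use $\delta/2$ in each theorem. The factor $1+\sigma^2$ is a constant in both settings of \cite{twte}, where $\sigma$ is at most one or fixed. The third of their constraints on $\eta$ therefore implies \eqref{eq:eta}, and both of their SGD theorems follow.

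The proof is in Appendix~\ref{app:sgd}. Like the one in \cite{twte}, it applies a maximal inequality to a squared distance, but it does not pass through population gradient descent.

\section{Conclusion}

The three-phase law follows from a scalar equation for the noiseless flow and a stability property of convex gradient flows. We have reproved the four theorems in the main text of \cite{twte}. Their appendices contain further results that these theorems do not assert, such as recovery times of individual classes under noise and the size of the irreducible risk, and we have not revisited those. Our comparison gives no sharp rate once $\sigma^2t\log K$ exceeds the noiseless risk, so it leaves open how the flow approaches the irreducible risk.

{\small
\begin{thebibliography}{WWWW26}

\bibitem[AGS05]{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

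\bibitem[BAP24]{bordelon}
B.~Bordelon, A.~Atanasov, and C.~Pehlevan.
A dynamical model of neural scaling laws. \emph{ICML}, 2024.

\bibitem[BBK26]{benhaim}
A.~Benhaim, F.~Bach, and F.~Kunstner.
The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

\bibitem[Bis95]{bishop}
C.~M. Bishop.
Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7(1):108--116, 1995.

\bibitem[Bre73]{brezis}
H.~Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[CSB24]{cabannes}
V.~Cabannes, B.~Simsek, and A.~Bietti.
Learning associative memories with gradient descent. \emph{ICML}, 2024.

\bibitem[CZL+26]{chen}
Z.~Chen, L.~Zheng, P.~Liu, Z.~Zhou, and D.-X. Zhou.
Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995, 2026.

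\bibitem[DK70]{dk}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7(1):1--46, 1970.

\bibitem[DSPS19]{duits}
R.~Duits, E.~St-Onge, J.~Portegies, and B.~Smets.
Total variation and mean curvature PDEs on $\R^d\rtimes S^{d-1}$. arXiv:1902.08145, 2019.

\bibitem[HBM+22]{hoffmann}
J.~Hoffmann, S.~Borgeaud, A.~Mensch, et al.
Training compute-optimal large language models. arXiv:2203.15556, 2022.

\bibitem[JT18]{ji}
Z.~Ji and M.~Telgarsky.
Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

\bibitem[KMH+20]{kaplan}
J.~Kaplan, S.~McCandlish, T.~Henighan, et al.
Scaling laws for neural language models. arXiv:2001.08361, 2020.

\bibitem[KYM+24]{kunstner}
F.~Kunstner, R.~Yadav, A.~Milligan, M.~Schmidt, and A.~Bietti.
Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449, 2024.

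\bibitem[LWK+24]{lin}
L.~Lin, J.~Wu, S.~M. Kakade, P.~L. Bartlett, and J.~D. Lee.
Scaling laws in linear regression: Compute, parameters, and data. \emph{NeurIPS}, 2024.

\bibitem[PPXP24]{paquette}
E.~Paquette, C.~Paquette, L.~Xiao, and J.~Pennington.
4+3 phases of compute-optimal neural scaling laws. \emph{NeurIPS}, 2024.

\bibitem[PZTT25]{paik}
S.~Paik, K.~Zhou, M.~Telgarsky, and R.~J. Tibshirani.
Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

\bibitem[TWTE26]{twte}
K.~C. Tsiolis, D.~Wu, C.~Thrampoulidis, and M.~A. Erdogdu.
SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868, 2026.

\bibitem[Ver12]{vershynin}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem[WWL13]{wager}
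S.~Wager, S.~Wang, and P.~Liang.
Dropout training as adaptive regularization. arXiv:1307.1493, 2013.

\end{thebibliography}
}

\appendix

\section{Proofs for Unsketched Gradient Flow}\label{app:gf}

\subsection{The Noiseless Case}\label{app:clean}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Define $u=u(s)\ge0$ by
\begin{equation}\label{eq:u}
e^u-1+(K-1)u=Ks,\qquad\text{so that}\qquad u'=\frac{K}{e^u+K-1}.
\end{equation}
Then $V(t)=\sum_iu(\pi_it)\,\mu_i(e_i-\one/K)^\top$. Indeed, this matrix vanishes at $t=0$ and satisfies $e_i-p(V^\top\mu_i)=u'(\pi_it)(e_i-\one/K)$, so
\[
\dot V=\sum_i\pi_i\,\mu_i\big(e_i-p(V^\top\mu_i)\big)^\top=-\nabla\Rc_0(V).
\]
The loss of class $i$ is therefore $\phi(\pi_it)$, where $\phi=\log(1+(K-1)e^{-u})\in[L-u,L]$.

Equation \eqref{eq:u} gives $u\le s$ and $e^u\le1+Ks$. The first bound yields $\phi\ge L-s$. The second, with $\log(1+a)\ge a/(1+a)$, yields $\phi\ge\frac{K-1}{K(1+s)}\ge\frac1{2(1+s)}$.

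Finally, let $s\ge4L$. If $u\le s/2$, then \eqref{eq:u} gives $e^u\ge K(s-u)\ge Ks/2$. If $u>s/2$, then $e^u\ge e^{s/4}e^{s/4}\ge Ks/2$, because $e^a\ge2a$. In both cases $\phi\le Ke^{-u}\le2/s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clean}]
If $t\ge4t_K$, then every $s=\pi_it$ is at least $4L>1$. Hence $1/(4s)\le\phi(s)\le2/s$, and $R_0(t)\asymp K/t$.

Lemma~\ref{lem:phi} also gives $\phi(s)\le\min\{L,8L^2/s\}$ for all $s$, so $R_0\le8\Phi$ at all times. For the lower bound, let $t\le2^{-\alpha-1}t_K$, and let $1,\dots,j$ be the classes with $\pi_it>L/2$. The other classes have loss at least $L/2$, so $R_0(t)\ge\frac L2\sum_{i>j}\pi_i$. Every $i\ge K/2$ has $\pi_it\le2^\alpha\pi_Kt\le L/2$, so $2j\le K$. If $j\ge1$, it follows that
\[
jL/t\le2j\pi_j=2^{\alpha+1}j\pi_{2j}\le2^{\alpha+1}\sum_{i>j}\pi_i .
\]
This bounds the first $j$ terms of the sum defining $\Phi$. Thus $\Phi(t)\lesssim L\sum_{i>j}\pi_i\lesssim R_0(t)$.
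\end{proof}

\subsection{The Noisy Case}\label{app:noisy}

We use two standard consequences of convexity. First, expand $\ell(W^\top\mu_y+W^\top\xi,y)$ about $W^\top\mu_y$. The linear term has mean zero, and by \eqref{eq:loss} the remainder lies in $[0,\frac12\|W^\top\xi\|^2]$. Hence
\begin{equation}\label{eq:sandwich}
\Rc_0(W)\le\Rc(W)\le\Rc_0(W)+\tfrac12\sigma^2\|W\|^2\qquad\text{for all }W.
\end{equation}
Second, let $X$ be a gradient flow of a convex function $F$, and let $U$ be any point. Then $\frac{d}{ds}\frac12\|X-U\|^2=\ip{\nabla F(X),U-X}\le F(U)-F(X)$. Since $F(X)$ is nonincreasing, integration over $[s,s+h]$ gives
\begin{equation}\label{eq:evi}
F(X(s+h))\le F(U)+\frac{\|X(s)-U\|^2}{2h}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Fix $t>0$ and put $\epsilon=\sigma^2tL/2$. For $s\le t$, Cauchy--Schwarz gives $\|V(s)\|^2\le s\int_0^s\|\dot V\|^2=s(L-R_0(s))\le tL$. By \eqref{eq:sandwich}, $\Rc(V)\le\Rc_0(V)+\epsilon$ on $[0,t]$. On that interval, convexity gives
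\begin{align*}
\frac{d}{ds}\,\frac12\|W-V\|^2&=\ip{\nabla\Rc(W),V-W}+\ip{\nabla\Rc_0(V),W-V}\\
&\le\big[\Rc(V)-\Rc_0(V)\big]-\big[\Rc(W)-\Rc_0(W)\big]\le\epsilon .
\end{align*}
So $\|W(s)-V(s)\|^2\le2s\epsilon$ for $s\le t$. Now apply \eqref{eq:evi} to each flow, with $h=s$ and with $U$ the position of the other flow at time $s$. Taking $s=t/2$ for $W$ and $s=t$ for $V$, we obtain
\[
R(t)\le\Rc(V(t/2))+\epsilon\le R_0(t/2)+2\epsilon,\qquad
R_0(2t)\le\Rc_0(W(t))+\epsilon\le R(t)+\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_*\le1$. Since $\sigma\le1$ and $\sigma t\le c_*$, we have $\sigma^2tL\le c_*L\min\{1,1/t\}$. On the other hand, $\Phi(t)\ge L\min\{1,L/t\}$ and $K/t\ge L/t$. So $\sigma^2tL$ is at most $2c_*$ times each of $\Phi(t)$ and $K/t$. Both functions change by a factor of at most two when $t$ is doubled or halved. For small $c_*$, Propositions~\ref{prop:clean} and~\ref{prop:compare} therefore give
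\[
R(t)\asymp\Phi(t)\quad\text{for }t\le c_1t_K,\qquad\quad R(t)\asymp K/t\quad\text{for }t\ge8t_K .
\]
This settles the convergence phase, and it remains to evaluate $\Phi$.

\textbf{Early phase.} If $t\le At_1$, then $L/t\ge\pi_i/A$ for all $i$, so $L/A\le\Phi(t)\le L$. This covers $\alpha=0$, and it covers $\alpha>0$ when $At_1\le c_1t_K$. If $\alpha>0$ and $At_1>c_1t_K$, then $K^\alpha<A/c_1$, so $K$ and $t$ are bounded. In that case $R_0(2t)\ge1/(2+4t)\gtrsim L$ by Lemma~\ref{lem:phi}, and Proposition~\ref{prop:compare} again gives $R(t)\asymp L$ for small $c_*$.

\textbf{Intermediate phase.} Put $k=(t/t_1)^{1/\alpha}$, so that $1\lesssim k\le c_1^{1/\alpha}K$. Comparing the sum with an integral,
\[
\Phi(t)=\frac LZ\sum_{i=1}^K\max\{i,k\}^{-\alpha}\asymp\frac LZ\Big(k^{1-\alpha}+\int_k^Kv^{-\alpha}\,dv\Big)\asymp
\begin{cases}
L, & 0<\alpha<1,\\
\log(K/k), & \alpha=1,\\
Lk^{1-\alpha}, & \alpha>1,
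\end{cases}
\]
because $Z\asymp K^{1-\alpha}$, $L$ and $1$ in the three cases. Each expression is $\asymp f_{K,\alpha}(t)$. For $\alpha<1$, this holds since $t/t_K\le c_1<1$. For $\alpha=1$, we have $f_{K,1}(t)=\log(K/k)-\log(Z/L)$ with $K/k\ge8$ and $1\le Z/L\le3$. For $\alpha>1$, substitute $k\asymp(t/L)^{1/\alpha}$.
\end{proof}

\section{Proofs for Sketched Gradient Flow}\label{app:sketch}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $Q=S^\top S$, let $P$ be the orthogonal projector onto the span of $\mu_1,\dots,\mu_m$, and put $\rho=\|Q-P\|_{\op}$.

\textbf{Empirical PCA.} This step is as in \cite{twte}. The matrix $G=\E[xx^\top]=\sum_i\pi_i\mu_i\mu_i^\top+\tau^2I_d$ has top-$m$ projector $P$ and eigengap $\gamma=\pi_m-\pi_{m+1}\asymp m^{-\alpha-1}$. We quote two standard results. The Davis--Kahan theorem \cite{dk}, with Weyl's inequality, gives $\rho\le2\|\widehat G-G\|_{\op}/\gamma$. Next, suppose that $\ip{v,x}$ has sub-Gaussian norm at most $\kappa$ for all unit vectors $v$, and that $N\ge d+\log(2/\delta)$. Then, by \cite[Theorem~5.39 and Remark~5.40]{vershynin},
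\[
\|\widehat G-G\|_{\op}\lesssim\kappa^2\sqrt{(d+\log(2/\delta))/N}
\]
with probability at least $1-\delta$. Here $\kappa\lesssim1+\sigma$ by \eqref{eq:subg}. On this event, \eqref{eq:N} gives
\[
\rho\le\min\{m^{1-\alpha},\ \sigma L\}.
\]
The rest of the proof is deterministic. Since $R_S(0)=L$, we may assume $t>0$. Put $k=(t/L)^{1/\alpha}$ and $j=\min\{m,\lceil k\rceil\}$. The claim \eqref{eq:sketch} is equivalent to $R_S(t)\asymp Lj^{1-\alpha}$.

\textbf{Upper bound.} If $t\le L$, then $j=1$ and $R_S(t)\le L$. Otherwise $j\le2k$ and $\sigma^2=(\sigma t)^2/t^2\le1/t$. Let $U=\alpha L\sum_{i\le j}\mu_ie_i^\top$. Apply \eqref{eq:evi} to $\Rc_S$ at the point $SU$, with $s=0$ and $h=t$, and then use \eqref{eq:sandwich}:
\[
R_S(t)\le\Rc(QU)+\frac{\|U\|^2}{2t}\le\Rc_0(QU)+\frac{\|U\|^2}{t}.
\]
Since $PU=U$, the logits of $QU$ and $U$ at any class mean differ by at most $\alpha L\rho$ in sup norm. Under $U$, the noiseless loss of class $i$ is at most $Ke^{-\alpha L}=K^{1-\alpha}$ for $i\le j$, and equals $L$ for $i>j$. Hence
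\[
R_S(t)\le2\alpha L\rho+K^{1-\alpha}+L\sum_{i>j}\pi_i+\alpha^2Ljk^{-\alpha}\lesssim Lj^{1-\alpha}.
\]

\textbf{Lower bound.} Let $W$ now denote the sketched flow, and let $z=W^\top S\mu_i$ be the logits at the $i$th mean. Then $\dot z=\E[\ip{Q\mu_i,x}(e_y-p(W^\top Sx))]$, so
\[
\|\dot z\|_\infty\le\E|\ip{Q\mu_i,\mu_y}|+\E|\ip{Q\mu_i,\xi}|\le\pi_i1_{\{i\le m\}}+\rho+\sigma .
\]
Put $J=\min\{m,4j\}$ and take $i>J$. Either $i>m$, or else $i>4k$ and $\pi_it\le L(k/i)^\alpha\le L/4$. Also, $t(\rho+\sigma)\le(L+1)/20\le L/8$. Thus $\|z(t)\|_\infty\le3L/8$. By Jensen's inequality, the expected loss of class $i$ is at least $\ell(z(t),i)\ge L-2\|z(t)\|_\infty\ge L/4$. Since $2J\le K$ and $J\asymp j$,
\[
R_S(t)\ge\frac L4\sum_{J<i\le2J}\pi_i\gtrsim Lj^{1-\alpha}.\qedhere
\]
\end{proof}

\section{Proofs for Online SGD}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Write $F=\Rc_S$, let $W(s)$ be its gradient flow from zero, and put $B^2=2(1+\sigma^2r)$. Let $\E_n$ denote expectation given the samples used before step $n$. By \eqref{eq:loss}, $\E_n\|g_n\|^2\le2\E\|Sx\|^2\le B^2$, and in the same way $\|\nabla F\|\le B$ everywhere.

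The error $D_n=W^{(n)}-W(\eta n)$ satisfies $D_{n+1}=D_n-\eta(g_n-\bar g_n)$, where $\bar g_n$ is the average of $\nabla F(W(s))$ over $s\in[\eta n,\eta(n+1)]$. For such $s$, monotonicity of $\nabla F$ gives
\begin{align*}
\ip{D_n,\nabla F(W^{(n)})-\nabla F(W(s))}&\ge\ip{W(s)-W(\eta n),\nabla F(W^{(n)})-\nabla F(W(s))}\\
&\ge-2B^2(s-\eta n).
\end{align*}
Averaging over $s$ yields $\E_n\ip{D_n,g_n-\bar g_n}\ge-\eta B^2$. Since $\E_n\|g_n-\bar g_n\|^2\le4B^2$, we get
\[
\E_n\|D_{n+1}\|^2\le\|D_n\|^2+6\eta^2B^2 .
\]
So $\|D_n\|^2+6\eta B^2(T-\eta n)$, for $n\le T/\eta$, is a nonnegative supermartingale that starts at $6\eta B^2T$. By the maximal inequality, $\max_{n\le T/\eta}\|D_n\|^2\le6\eta B^2T/\delta$ with probability at least $1-\delta$.

Finally, $\E\|D^\top Sx\|^2\le(1+\sigma^2)\|D\|^2$ for every matrix $D$, so $F$ is $\sqrt{2(1+\sigma^2)}$-Lipschitz. On the event above, \eqref{eq:eta} gives
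\[
\big|F(W^{(n)})-R_S(\eta n)\big|^2\le\frac{12(1+\sigma^2)\eta B^2T}{\delta}\le\frac{R_S(T)^2}4\le\frac{R_S(\eta n)^2}4.\qedhere
\]
\end{proof}

\end{document}
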